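\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\wrs}{\boldsymbol{\omega}}
\newcommand{\owa}{\boldsymbol{\alpha}}
\newcommand{\owb}{\boldsymbol{\beta}}
\newcommand{\costs}{\boldsymbol{\kappa}}
\newcommand{\OWA}{\mathrm{OWA}}

\title{An Axiomatic Characterization of $\Sigma$-OWA Assignments for Indivisible Goods and Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Lian, Mattei, Noble and Walsh proposed assigning papers to reviewers by maximizing a sum of order weighted averages (OWAs). They asked for a characterization of these assignments and of good OWA vectors. We give both, starting from arbitrary set-valued rules and without assuming that a rule optimizes anything. Our domain has capacities on both sides, conflicts of interest, and utilities from a real interval. When capacities are exact, a rule is symmetric, consistent, replication invariant, continuous and Pareto optimal if and only if it maximizes a sum of continuous, increasing bundle scores that satisfy the gross substitutes inequality. For non-negative utilities and arbitrary capacities, adding scale, shift and null invariance leaves exactly the $\Sigma$-OWA rules with positive non-increasing weights. Lower quota then singles out the harmonic weights. For chores, the same eight axioms give positive non-decreasing weights on the sorted costs. If utilities may have both signs, they leave only the utilitarian rule.
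\end{abstract}

\section{Introduction}

A program chair who has collected bids must decide how to turn them into an assignment of papers to reviewers. The usual approach is to pick an objective function and optimize it. The candidates include total utility, the utility of the worst off reviewer, and many compromises between the two. They are normally compared by their running time and their behavior on data.

Lian, Mattei, Noble and Walsh \cite{LMNW} proposed one such compromise. Sort the utilities that each reviewer has for her papers, weight them by a non-increasing vector $\owa$, and maximize the sum over all reviewers. They showed that these $\Sigma$-OWA assignments can be computed by network flow, and they experimented with $\owa=(1,\frac12,\frac13,\ldots)$, by analogy with Proportional Approval Voting. They left three questions open: what characterizes $\Sigma$-OWA assignments, which OWA vectors can be justified axiomatically, and how to treat papers as chores.

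In voting and in apportionment, such questions have classical answers. Scoring rules and divisor methods are forced by requirements that relate the decisions of a rule on different populations \cite{Young75,BY}. We show that $\Sigma$-OWA rules have the same status in many-to-many assignment. Two requirements do most of the work. The first is \emph{consistency}: if some reviewers leave with their papers, the rule stands by its decision for the others. The second is \emph{replication invariance}: if a second, identical committee is to review the same papers, then giving both committees the original assignment remains a correct decision for the pooled instance.

\smallskip\noindent
\textbf{Contributions.}
We consider set-valued rules on a domain with any number of agents, conflicts of interest, and utilities from a real interval.
\begin{itemize}
\item For exact capacities, we determine all rules that satisfy the two requirements above together with symmetry, continuity and Pareto optimality. Each maximizes a sum of bundle scores, and the scores must be gross substitutes (Theorem~\ref{thm:main}). The axioms mention no objective, no money and no computation. Yet they imply that every chosen assignment is a market equilibrium, and that one can be found in polynomial time given the scores.
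\item For goods and for chores, scale invariance forces the scores to be OWAs of a power of the utilities or costs, with monotone weights. Shift invariance makes the power equal to one (Theorem~\ref{thm:scale}).
\item For arbitrary capacities we add an axiom on null agents and objects. The eight axioms characterize the $\Sigma$-OWA rules with positive non-increasing weights for goods, a mirrored family for chores, and the utilitarian rule when both signs occur (Theorem~\ref{thm:full}).
\item Among these rules for goods, only the harmonic one satisfies lower quota. When objects have unit capacity, loads are unrestricted and there are no conflicts, it gives every agent a share guarantee for arbitrary bids (Theorem~\ref{thm:harmonic}).
\end{itemize}

\section{Preliminaries}

We call reviewers \emph{agents} and papers \emph{objects}. Fix an interval $U\subseteq\reals$ with more than one point. The main cases are \emph{goods}, $U=[0,\infty)$, and \emph{chores}, $U=(-\infty,0]$.

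\subsection{Instances and Rules}

An \emph{instance} $I$ consists of finite sets $N$ of agents and $O$ of objects, a set $E\subseteq N\times O$ of \emph{acceptable} pairs, and a utility $u_{io}\in U$ for each $(i,o)\in E$. Pairs outside $E$ are conflicts of interest. Each $v\in N\cup O$ has integer lower and upper capacities $0\le l_v\le h_v$. An \emph{assignment} is a set $A\subseteq E$, and it is \emph{feasible} if each $v$ lies in at least $l_v$ and at most $h_v$ of its pairs. We consider only instances that have a feasible assignment.

An instance is \emph{tight} if $l_v=h_v$ for all $v$. We then write $k_i$ for the capacity of agent $i$, called her \emph{load}, and $c_o$ for the capacity of object $o$.

Let $A(i)$ be the bundle of agent $i$. Let $\wrs_i(A)$ be the vector of her utilities for the objects in $A(i)$, in non-increasing order. For chores, let $\costs_i(A)$ be the vector of her costs $-u_{io}$, also in non-increasing order. For a vector $x$ with entries $x_{(1)}\ge\dots\ge x_{(k)}$, put $\OWA_{\owa}(x)=\sum_{j\le k}\alpha_jx_{(j)}$ \cite{Yager}.

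A \emph{rule} $F$ maps each instance to a non-empty set of feasible assignments, which we call \emph{chosen}. The \emph{$\Sigma$-OWA rule} with weights $\owa=(\alpha_1,\alpha_2,\ldots)$ chooses all maximizers of $\sum_i\OWA_{\owa}(\wrs_i(A))$. Constant positive weights give the \emph{utilitarian rule}. Whenever we say that a rule maximizes or minimizes a quantity, we mean that it chooses exactly the optimal feasible assignments.

\subsection{Basic Axioms}

We call the following five axioms \emph{basic}. They are imposed on tight instances only.

\textbf{Symmetry:} Renaming agents and objects renames the chosen assignments accordingly.

\textbf{Consistency:} Let $A\in F(I)$ and $N'\subseteq N$. Form the \emph{reduced instance} by keeping only the agents in $N'$, setting the capacity of each object to the number of these agents who hold it in $A$, and deleting the objects of capacity zero. A feasible assignment $B$ of the reduced instance is chosen there if and only if $B$, together with the bundles $A(i)$ for $i\notin N'$, is chosen in $I$.

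\textbf{Replication Invariance:} Let $2I$ arise from $I$ by giving every agent an identical twin and doubling all object capacities. If $A\in F(I)$, then the assignment that gives $A(i)$ to both $i$ and her twin is chosen in $2I$.

\textbf{Continuity:} If $A$ and everything except the utilities are fixed, then the set of $u\in U^E$ for which $A$ is chosen is closed in $U^E$.

\textbf{Pareto Optimality:} If $A\in F(I)$, then no feasible $B$ satisfies $\wrs_i(B)\ge\wrs_i(A)$ entrywise for all $i$, with some inequality strict. This is Pareto optimality with respect to pairwise comparisons, as in \cite{LMNW}.

\subsection{Invariance Axioms}

\textbf{Scale Invariance:} In a tight instance, multiplying all utilities by the same $\lambda>0$ does not change the chosen set.

\textbf{Shift Invariance:} In a tight instance, adding the same constant to all utilities does not change the chosen set, provided that they stay in $U$.

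\textbf{Null Invariance:} Let $I'$ arise from $I$ by adding agents and objects and changing capacities. Suppose that every new acceptable pair involves a new agent or object and has utility $0$. Suppose also that the feasible assignments of $I$ are exactly the sets $A'\cap E$ with $A'$ feasible in $I'$. Then $F(I)=\{A'\cap E: A'\in F(I')\}$.

The last axiom says that filling unused capacity with worthless placeholders changes nothing. It is the only one of the eight that concerns instances that are not tight.

\section{Background and Related Work}

Work on fair reviewer assignment has mostly fixed a criterion and then designed an algorithm for it. Examples are leximin and max-min fairness \cite{Garg,SSS} and envy-freeness up to one item \cite{PZ}. Characterizations of Nash welfare for indivisible goods, such as \cite{Suk,CST}, work inside the class of rules that maximize a function of the agents' total utilities. We make no such assumption, and $\Sigma$-OWA rules are in general not in that class.

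The closest precedents are characterizations by consistency. Young \cite{Young75} characterized scoring rules, and there are analogues for committee elections \cite{SFS,LS}. Our consistency axiom is the assignment version of the uniformity axiom of Balinski and Young \cite{BY}, which Balinski and Demange \cite{BD} extended to matrices. Lensberg \cite{Lensberg} derived an additive objective from consistency in bargaining, where feasible sets are convex and each agent receives a single number. Consistency has also been studied in house allocation \cite{Ergin,EK} and in one-to-one assignment with money \cite{Sasaki}. For divisible goods, replication and consistency are known to lead to Walrasian allocations \cite{DS,Thomson}. In our setting an agent receives several distinct objects, so the axioms must also determine how a bundle is valued.

Gross substitutes valuations guarantee the existence of market equilibria \cite{KC}. Gul and Stacchetti \cite{GS} showed that they form a maximal class with this property among classes that contain the unit demand valuations. Existence of equilibria is equivalent to integrality of a linear program \cite{BM}. For bundles of fixed size, the corresponding notion is a valuated matroid \cite{DW,FY,Murota}. These results take valuations and money as given. We have to construct both from the choices of the rule, after which Section~\ref{sec:demand} adapts ideas of \cite{GS,BM}. The use of H\"older's theorem to obtain a numerical scale comes from measurement theory \cite{KLST}, and ordered groups have been used to represent voting rules \cite{Pivato}.

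Weymark \cite{Weymark} characterized OWA orderings by an additivity axiom for vectors that are sorted in the same way. We assume no additivity. Finally, lower quota singles out the harmonic weights in apportionment \cite{BY} and hence in approval-based elections \cite{BLS}. The uniqueness part of Theorem~\ref{thm:harmonic} is that argument.

\section{$\Sigma$-$f$ Assignments}

A \emph{score} is a family $f=(f_k)_{k\ge1}$ of functions $f_k:U^k\to\reals$ that are symmetric, continuous, and strictly increasing in each argument. We usually omit the subscript, and the empty bundle scores $0$. The \emph{$\Sigma$-$f$ rule} maximizes $\sum_if(\wrs_i(A))$.

We call $f$ a \emph{substitutes score} if, for all $k\ge2$, $R\in U^{k-2}$ and $a,b,c,d\in U$,
\begin{equation}\label{eq:gs}
\begin{split}
f(R,a,b)+f(R,c,d)\le\max\{&f(R,a,c)+f(R,b,d),\\
&f(R,a,d)+f(R,b,c)\}.
\end{split}
\end{equation}
This is the gross substitutes inequality for bundles of fixed size. The following example shows why replication restricts the score.

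\begin{example}\label{ex:rep}
There are four objects of capacity one. Agent $1$ has load two, and agents $2$ and $3$ have load one. A dash marks a conflict of interest.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{ccccc}
\hline
 & $o_1$ & $o_2$ & $o_3$ & $o_4$\\ \hline
agent 1 & 2 & 2 & 1 & 1\\
agent 2 & 1 & 1 & -- & --\\
agent 3 & -- & -- & 1 & 1\\ \hline
\end{tabular}
\qquad
\begin{tabular}{ccccc}
\hline
 & $o_1$ & $o_2$ & $o_3$ & $o_4$\\ \hline
agent 1 & 3 & 2 & 2 & 1\\
agent 2 & -- & 5 & 5 & --\\
agent 3 & 5 & -- & -- & 3\\ \hline
\end{tabular}
\end{center}
On the left, every feasible assignment gives agent $1$ the utilities $(2,1)$. After doubling, she and her twin can instead receive $(2,2)$ and $(1,1)$. So a replication invariant $\Sigma$-OWA rule needs $4\alpha_1+2\alpha_2\ge3\alpha_1+3\alpha_2$, that is, $\alpha_1\ge\alpha_2$.

On the right, agents $1$ and $3$ always receive total utilities $5$ and $3$ in some order. After doubling, agent $1$ and her twin can take $\{o_2,o_3\}$ and $\{o_1,o_4\}$. This replaces the totals $(5,5,3,3)$ by $(5,4,4,3)$. Hence the leximin and Nash welfare rules are not replication invariant.
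\end{example}

\section{A Characterization of $\Sigma$-$f$ Assignments}

\begin{theorem}\label{thm:main}
A rule on tight instances satisfies the five basic axioms if and only if it is the $\Sigma$-$f$ rule of a substitutes score $f$. Any other score $f'$ that defines the same rule has the form $f'_k=\mu f_k+\nu_k$, with one constant $\mu>0$ and constants $\nu_k$.
\end{theorem}

We first prove the ``if'' direction. Symmetry, consistency, continuity and Pareto optimality hold for every $\Sigma$-$f$ rule, because the objective is a sum over agents of continuous, strictly increasing terms. For replication we use two standard facts \cite[Chapters 6 and 11]{Murota}.
\begin{itemize}
\item A real function on the $k$-subsets of a finite set is a valuated matroid if it satisfies the exchange inequality for sets $S,T$ with $|S\setminus T|=2$. For the function that maps a bundle to its score, this inequality is \eqref{eq:gs}.
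\item Let $v_1,\ldots,v_n$ be valuated matroids. Suppose that $(S_1,\ldots,S_n)$ maximizes $\sum_iv_i(S_i)$ among all tuples that use each object a prescribed number of times. Then there is $p\in\reals^O$ such that each $S_i$ maximizes $v_i(S)-p(S)$, where $p(S)=\sum_{o\in S}p_o$.
\end{itemize}
So a chosen assignment is supported by prices. All feasible assignments of $2I$ have the same total price, so the same prices show that the doubled assignment is optimal.

For the rest of this section, let $F$ satisfy the basic axioms. We build gadgets out of agents of load one, show that they behave like sums of money, and use them to measure the value of a bundle.

\subsection{Stable Configurations}

A \emph{configuration} is a finite list of agents. Each comes with her acceptable objects, her utilities, and a bundle of acceptable objects that she \emph{holds}. The \emph{supply} of an object is the number of agents who hold it. A configuration determines a tight instance: its objects are those of positive supply, its object capacities are the supplies, and its loads are the bundle sizes. The configuration is \emph{stable} if $F$ chooses its bundles in this instance. By symmetry, names do not matter. By consistency with $N'=N$, a feasible assignment of any tight instance is chosen if and only if it is stable as a configuration.

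We write $C+D$ for the concatenation of two configurations, and $rC$ for $r$ copies of $C$. Agents are copied and objects are shared. Two configurations are \emph{rivals} if they have the same agents, bundle sizes and supplies. They are then feasible assignments of the same instance. We use three facts throughout.
\begin{description}
\item[(S1)] Every configuration has a stable rival, possibly itself.
\item[(S2)] If $C$ is stable, then so is every configuration made of copies of members of $C$, with any multiplicities, including zero.
\item[(S3)] If $C+D$ is stable and $D'$ is a stable rival of $D$, then $C+D'$ is stable.
\end{description}
Fact (S1) holds because chosen sets are non-empty. Fact (S2) follows by doubling repeatedly and then applying consistency. Fact (S3) is consistency.

Our first lemma says that newcomers can always be accommodated without disturbing anybody.

\begin{lemma}\label{lem:ext}
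Let $C$ be stable and let $D$ be any configuration. The agents of $D$ can be given bundles of their original sizes, forming $D'$, so that $C+D'$ is stable. Moreover, $D'$ and $D$ have the same supply of every object that no agent of $C$ accepts.
\end{lemma}

\begin{proof}
For each $r$, take a stable rival of $rC+D$ in which as few agents of $rC$ as possible have changed bundles. Let $D_r$ be the part formed by the agents of $D$. A \emph{move} is a pair consisting of a member of $C$ and a different bundle for her. There are finitely many moves. Let the vector $x_r$ count how many agents of $rC$ make each move.

We claim that the vectors $x_r$ are bounded. Suppose not. There are finitely many possibilities for $D_r$. By Dickson's lemma \cite{Dickson}, every infinite set of non-negative integer vectors of fixed dimension contains two comparable vectors. So there are $r,s$ with $D_r=D_s$, $x_r\le x_s$ and $x_r\ne x_s$. Since $D_r=D_s$, the moves in $x_r$ and those in $x_s$ have the same net effect on supplies. Thus the moves in $x_s-x_r$ have no net effect.

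In the rival chosen for $s$, take a group of agents who make exactly the moves $x_s-x_r$. Their original bundles form a rival of this group, and it is stable by (S2). By (S3) we can return them to these bundles, contradicting minimality.

For large $r$, therefore, every member of $C$ has a copy who has not moved. By (S2), $C+D_r$ is stable. The statement about supplies holds because rivals have equal supplies. \qed
\end{proof}

\subsection{The Chain Gadget}

A \emph{link} of type $(a,b)\in U^2$ from $o$ to $o'\ne o$ is an agent who accepts only $o$ and $o'$, has utilities $a$ and $b$ for them, and holds $\{o\}$. A \emph{word} is a non-empty sequence $w=(a_1,b_1)\cdots(a_r,b_r)$ of types. A \emph{chain} with word $w$ from $o_0$ to $o_r$ consists of links of type $(a_j,b_j)$ from $o_{j-1}$ to $o_j$, where $o_0,\ldots,o_r$ are distinct. Whenever we introduce a chain, its \emph{interior} objects $o_1,\ldots,o_{r-1}$ are new.

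The \emph{reverse} $\bar e$ of a chain $e$ arises when every link takes her other object. It is a chain from $o_r$ to $o_0$ with word $\bar w=(b_r,a_r)\cdots(b_1,a_1)$. If the links of $e$ are reassigned so that each interior object is still held by exactly one of them, then the result is $e$ or $\bar e$. A \emph{cycle} consists of a chain from $o$ to $o'$ and a chain from $o'$ to $o$, with disjoint interiors. Its only rivals are itself and its reverse.

\begin{lemma}\label{lem:gain}
There is a continuous function $\gamma:U^2\to\reals$ with $\gamma(b,a)=-\gamma(a,b)$ such that the following holds. Define the \emph{gain} of a word, chain or cycle as the sum of $\gamma$ over its types.
\begin{enumerate}
\item[(a)] A cycle is stable if and only if its gain is at most $0$.
\item[(b)] For every bounded set of reals there are a length $r$ and a compact interval $J\subseteq U$ such that each number in the set is the gain of a word of length $r$ with utilities in $J$.
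\end{enumerate}
\end{lemma}

\begin{proof}
For words $x$ and $y$, write $x\preceq y$ if the cycle formed by chains with words $x$ and $\bar y$ is stable. The reverse of this cycle is stable exactly when $y\preceq x$. So $\preceq$ is complete by (S1).

\emph{Transitivity.} Let $x\preceq y\preceq z$. Take three chains from $o$ to $o'$ with words $x,y,z$. Let $C_x,C_y,C_z$ be the configurations in which exactly the named chain is reversed. They are rivals of each other and have no other rivals, so one of them is stable. Now $C_x$ contains the cycle $y\bar x$, whose reverse $x\bar y$ is stable. By (S3), if $C_x$ is stable then so is $C_y$. Likewise, if $C_y$ is stable then so is $C_z$. Thus $C_z$ is stable. It contains the cycle $x\bar z$, so $x\preceq z$ by (S2).

\emph{A group.} Write $\sim$ for the equivalence relation of $\preceq$. By symmetry, the stability of a cycle depends only on its cyclic sequence of types. Hence
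\[
xy\preceq z\iff x\preceq z\bar y\iff y\preceq\bar xz,
\]
and the same holds with $\succeq$. Taking $z=xy$ gives $x\sim xy\bar y$ and $y\sim\bar xxy$. It follows that $xy\preceq zy\iff x\preceq zy\bar y\iff x\preceq z$, and similarly that $yx\preceq yz\iff x\preceq z$. So the classes of $\sim$ form a group $G$ under concatenation, in which $\bar x$ is the inverse of $x$. The group is totally ordered, and the order is invariant under multiplication on both sides.

\emph{The group is Archimedean.} Give $G$ the order topology. By continuity of $F$, the map $U^2\to G$ that sends a type to its class is continuous. A type $(a,a)$ is its own inverse, and in an ordered group this makes it the identity $1$. For $g\succ1$, consider
\[
H_g=\{h\in G: g^{-n}\prec h\prec g^n\text{ for some }n\ge1\}.
\]
This is an open subgroup, so all its cosets are open. As $U^2$ is connected, all types lie in a single coset, which must be $H_g$. The types generate $G$, so $H_g=G$.

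By H\"older's theorem, every Archimedean totally ordered group is isomorphic, as an ordered group, to a subgroup of $(\reals,+)$ \cite[Chapter IV]{Fuchs}. Commutativity is part of the conclusion of that theorem. Let $\gamma(a,b)$ be the real number that corresponds to the type $(a,b)$. Then $\gamma$ is antisymmetric and (a) holds.

For $a<b$, the cycle of two links of type $(a,b)$ is Pareto dominated by its reverse, so $\gamma(a,b)>0$. The continuous map $U^2\to G$ is therefore not constant, and $G$ is not discrete. So $G$ is dense in $\reals$, its order topology is the usual one, and $\gamma$ is continuous. For $J=[a,b]$, the set $\gamma(J^2)$ contains an interval around $0$. To obtain (b), take $r$ large and realize a gain $t$ by $r$ types of gain $t/r$. \qed
\end{proof}

\begin{lemma}\label{lem:sub}
Suppose that $C$ is stable and contains a chain $e$ from $o$ to $o'$ of gain $t$. Then $C+e'$ is stable for every new chain $e'$ from $o$ to $o'$ of gain $t'\le t$.
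\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ext}, $C+e'$ or $C+\bar e'$ is stable. In the second case the cycle $e+\bar e'$ is stable. Its gain is $t-t'$, so $t=t'$, and its reverse $\bar e+e'$ is stable too. By (S2), $C+e+\bar e'$ is stable. By (S3) so is $C+\bar e+e'$, and by (S2) so is $C+e'$. \qed
\end{proof}

Consider a configuration made of some agents and some chains with new interiors. By Lemma~\ref{lem:sub} and (S2), its stability depends on the chains only through their endpoints and gains. Moreover, stability is preserved when the gains and the other agents' utilities converge. To see this, choose the words by Lemma~\ref{lem:gain}(b), pass to a convergent subsequence, and apply continuity. We call this property \emph{closedness}.

\subsection{The Market Gadget and the Score}

Let $Q$ be a finite set of objects and let $p\in\reals^Q$. The \emph{market} $M(p)$ contains, for each ordered pair $(o',o)$ of distinct objects in $Q$, a chain from $o'$ to $o$ of gain $p_o-p_{o'}$.

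The market is stable. Indeed, take a stable rival of it. Since supplies are preserved, the chains that have been reversed enter and leave each object equally often. They therefore split into cycles. Each of these cycles has gain $0$, so (S3) lets us restore them one at a time.

For $R\in U^{k-1}$, $a,b\in U$ and $t\in\reals$, define the \emph{test} $K(R;a,b;t)$ as follows. One agent holds $k-1$ objects with utilities $R$ and an object $o$ with utility $a$. She also accepts a further object $o'$, with utility $b$. In addition there is a chain from $o'$ to $o$ of gain $t$. It does not matter whether she accepts other objects of supply zero, as these are deleted. The only other rival of the test has the agent swap $o$ for $o'$ and the chain reversed. This rival is a test $K(R;b,a;-t)$.

\begin{lemma}\label{lem:score}
There is a score $f$ such that $K(R;a,b;t)$ is stable if and only if $f(R,b)-f(R,a)+t\le0$.
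\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sub} and closedness, there is $\delta_R(a,b)\in[-\infty,\infty]$ such that the test is stable exactly when $t\le-\delta_R(a,b)$. Its other rival is then stable exactly when $t\ge\delta_R(b,a)$.

\emph{Antisymmetry.} By (S1), every $t$ satisfies one of these two conditions. Suppose that two values $t'<t$ satisfy both. Let $e$ and $e'$ be chains from $o'$ to $o$ with gains $t$ and $t'$. Let $\sigma$ and $\sigma'$ denote the agent before and after the swap. By Lemma~\ref{lem:sub}, $\sigma+e+e'$ is stable. Since $\sigma'+\bar e'$ is a stable rival of $\sigma+e'$, the cycle $e+\bar e'$ is stable by (S3) and (S2). But its gain is positive, a contradiction. Hence $\delta_R(b,a)=-\delta_R(a,b)$, and in particular $\delta_R(a,a)=0$.

By closedness, $\delta$ is lower semicontinuous in $(R,a,b)$. By antisymmetry it is then continuous as a map into $[-\infty,\infty]$.

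\emph{Triangles.} Call two bundles of one agent \emph{adjacent} if they differ by a single swap, and write $\delta(S,T)$ for the value of $\delta$ on the swap from $S$ to $T$. Let $S_1,S_2,S_3$ be pairwise adjacent, and put $\delta_j=\delta(S_j,S_{j+1})$, with indices modulo $3$. We claim that if two of the $\delta_j$ are finite, then
\begin{equation}\label{eq:tri}
\delta_1+\delta_2+\delta_3=0.
\end{equation}
We may assume that the agent accepts only $S_1\cup S_2\cup S_3$. Let $Q$ consist of the objects that lie in some but not all of the three bundles. Then $|Q|=3$, and the sets $S_j\cap Q$ are either the three singletons or the three pairs in $Q$.

Suppose that the sum in \eqref{eq:tri} is positive. Choose reals $d_j<\delta_j$ with sum zero, and choose $p\in\reals^Q$ with $p(S_{j+1}\cap Q)-p(S_j\cap Q)=d_j$. Apply Lemma~\ref{lem:ext} to $M(p)$ and the agent holding $S_1$. She keeps her objects outside $Q$, so she ends up with some $S_j$. The market chain that matches the swap from $S_j$ to $S_{j+1}$ has gain $-d_j$. Together with the agent it forms a stable test, so $\delta_j\le d_j$, a contradiction. A negative sum is excluded by reversing the order of the bundles.

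\emph{Finiteness.} Fix $R$. By antisymmetry and \eqref{eq:tri}, ``$\delta_R(a,b)$ is finite'' is an equivalence relation on $U$. Its classes are open, because $\delta$ is continuous and $\delta_R(a,a)=0$. As $U$ is connected, $\delta$ is always finite.

\emph{The score.} Fix $z\in U$. Define $f(x_1,\ldots,x_k)$ as the sum of $\delta$ along the $k$ swaps that start from utilities $(z,\ldots,z)$ and replace one $z$ by $x_1$, the next by $x_2$, and so on. This function is continuous.

To see that it is symmetric, compare the two orders of two consecutive swaps, $o_1\to o_1'$ and $o_2\to o_2'$. They involve four bundles. Apart from a common part, these are $\{o_1,o_2\}$, $\{o_1',o_2\}$, $\{o_1',o_2'\}$ and $\{o_1,o_2'\}$. All four are adjacent to $\{o_1,o_1'\}$. Adding \eqref{eq:tri} over the four resulting triangles shows that the two orders give the same sum.

By \eqref{eq:tri} again, $f(R,b)-f(R,a)=\delta_R(z,b)-\delta_R(z,a)=\delta_R(a,b)$. Finally let $a<b$, and take as the chain a single link of type $(a,a)$. Then $K(R;a,b;0)$ is Pareto dominated by its rival, so $\delta_R(a,b)>0$. Thus $f$ is strictly increasing. \qed
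\end{proof}

\subsection{Demand and Optimality}\label{sec:demand}

From now on, $Q$ contains all objects accepted by the agents under discussion, apart from the market's own links. Fix an agent with load $k$. Her \emph{bundles} are the $k$-sets of objects that she accepts. Write $\sigma_S$ for this agent holding $S$, and $f(S)$ for the score of her utilities for $S$. Define her \emph{demand} by
\[
D(p)=\{S:\sigma_S+M(p)\text{ is stable}\}.
\]
It is non-empty by Lemma~\ref{lem:ext}. For each $S$, the set $\{p:S\in D(p)\}$ is closed by closedness.

Let $M^+(p)$ consist of $M(p)$ and the reverses of all its chains. If $C+M(p)$ is stable, then so is $C+M^+(p)$. This is because two opposite chains of $M(p)$ form a cycle of gain $0$, which we can copy by (S2) and reverse by (S3).

\begin{lemma}\label{lem:eq}
$C+M(p)$ is stable if and only if every agent of $C$ holds a bundle in her demand at $p$.
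\end{lemma}

\begin{proof}
Necessity follows from (S2). For sufficiency we add the agents one at a time. Suppose that $C+M^+(p)$ is stable and that the next agent holds $S\in D(p)$. By Lemma~\ref{lem:ext}, $C+M^+(p)+\sigma_T$ is stable for some $T$. Match $S\setminus T$ with $T\setminus S$. Let $X$ consist of the market chains from each object of $S\setminus T$ to its partner. Then $\sigma_S+\bar X$ is a rival of $\sigma_T+X$, and it is stable because it is part of $\sigma_S+M^+(p)$. Add a copy of $X$ by (S2), replace $\sigma_T+X$ with $\sigma_S+\bar X$ by (S3), and delete this copy of $\bar X$. \qed
\end{proof}

\begin{lemma}\label{lem:conn}
Any two bundles in $D(p)$ are joined by a path of adjacent bundles in $D(p)$.
\end{lemma}

\begin{proof}
Let $S,T\in D(p)$ with $|S\setminus T|\ge2$. Split the symmetric difference of $S$ and $T$ into pairs so that one pair lies inside $S\setminus T$. Let $X$ contain, for each pair, one market chain between its two objects. Give the agent $S\cap T$ and, from each pair, the object that $X$ does not hold. By (S1), the agent together with $X$ has a stable rival $\sigma_W+X'$. The bundle $W$ again consists of $S\cap T$ and one object from each pair.

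By (S2), $2(\sigma_W+X')$ is stable. It is a rival of $\sigma_S+\sigma_T+X+\bar X$, since in both configurations every object of $S\cup T$ and every interior object of $X$ has supply two. By Lemma~\ref{lem:eq} and (S2), the configuration $\sigma_S+\sigma_T+X+\bar X+M(p)$ is stable. So (S3) and (S2) give $W\in D(p)$.

The bundle $W$ contains some but not all of $S\setminus T$. Hence $|S\setminus W|$ and $|W\setminus T|$ are both smaller than $|S\setminus T|$, and the lemma follows by induction. \qed
\end{proof}

\begin{lemma}\label{lem:dem}
$D(p)$ is the set of bundles that maximize $\ell_S(p)=f(S)-p(S)$.
\end{lemma}

\begin{proof}
If $S\in D(p)$ and $T$ is adjacent to $S$, then $\sigma_S+M(p)$ contains a test for this swap. So $\ell_S(p)\ge\ell_T(p)$ by Lemma~\ref{lem:score}. By Lemma~\ref{lem:conn}, $\ell_S(p)$ therefore has the same value $V(p)$ for all $S\in D(p)$. The function $V$ is continuous, because it is affine on each of finitely many closed sets that cover $\reals^Q$.

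Fix any bundle $T$. For $s\ge0$, let $p^s$ arise from $p$ by lowering the price of each object in $T$ by $s$. The function $s\mapsto V(p^s)-\ell_T(p^s)$ is continuous. At every point it agrees with one of the finitely many affine functions $\ell_S(p^s)-\ell_T(p^s)$, whose slopes are $|S\cap T|-k\le0$. Hence it is non-increasing. For large $s$, every $S\ne T$ is improved by a single swap towards $T$, so $D(p^s)=\{T\}$ and the function is zero. Thus $V(p)\ge\ell_T(p)$, and every demanded bundle is a maximizer.

Conversely, a maximizer $T$ at $p$ is the unique maximizer at $p^s$ for every $s>0$. So $T\in D(p^s)$, and closedness gives $T\in D(p)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, concluded]
We show that (1) $F$ is the $\Sigma$-$f$ rule, (2) $f$ satisfies \eqref{eq:gs}, and (3) $f$ is unique as stated.

For (1), take a tight instance and write $f^i(S)$ for the score of a bundle $S$ of agent $i$. Consider the linear program
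\[
\max\sum_{i,S}f^i(S)\,x_{i,S}\quad\text{s.t.}\quad
\sum_Sx_{i,S}=1\ \ \forall i,\qquad
\sum_i\sum_{S\ni o}x_{i,S}=c_o\ \ \forall o,\qquad x\ge0.
\]
It has an optimal vertex $x$, which is rational. Let $p$ be optimal dual variables for the object constraints. By complementary slackness and Lemma~\ref{lem:dem}, $x_{i,S}>0$ implies that $i$ demands $S$ at $p$. Choose $r\ge1$ with $rx$ integral, and let $C$ contain $rx_{i,S}$ copies of agent $i$ holding $S$. Then $C+M(p)$ is stable by Lemma~\ref{lem:eq}.

Let $A$ be chosen. Then $rA$ is a stable rival of $C$, so $rA+M(p)$ is stable, and every $A(i)$ is demanded at $p$. All feasible assignments have the same total price. Hence $A$ maximizes the total score, and every other maximizer $B$ also consists of demanded bundles. By Lemma~\ref{lem:eq} and (S2), every such $B$ is chosen.

For (2), suppose that \eqref{eq:gs} fails. Take an agent of load $k$ who accepts $k-2$ objects with utilities $R$ and four objects $o_a,o_b,o_c,o_d$ with utilities $a,b,c,d$. There are three ways to split these four objects into two pairs. Price the four objects so that, in each split, the two pairs give the same value of $\ell$ when added to the first $k-2$ objects. This is possible because the three equations have linearly independent coefficient vectors. Price the first $k-2$ objects so low that every maximizer contains them.

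The common value of $\ell$ for a split is half the sum of its two scores, minus a constant that does not depend on the split. So the demand consists only of the two bundles that use $\{o_a,o_b\}$ and $\{o_c,o_d\}$. This contradicts Lemma~\ref{lem:conn}.

For (3), let $f'$ be any score that defines $F$. Give a word the value $\sum_j\bigl(f_1'(b_j)-f_1'(a_j)\bigr)$. This value is additive and represents $\preceq$, as does the gain. So it is an increasing additive function of the gain. The gain takes all real values, so the value is $\mu$ times the gain for some $\mu>0$. The test $K(R;a,b;t)$ is then stable exactly when $f'(R,b)-f'(R,a)+\mu t\le0$. By Lemma~\ref{lem:score}, $f_k'-\mu f_k$ does not change when one argument changes, so it is constant. \qed
\end{proof}

Maximizing a sum of substitutes scores in a tight instance is a valuated matroid intersection problem, with the agents on one side and the partition matroid of the object capacities on the other. Murota's algorithm \cite{Murota96} gives the following.

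\begin{corollary}
If a rule satisfies the basic axioms, then a chosen assignment of a tight instance can be found with polynomially many arithmetic operations and evaluations of the rule's score.
\end{corollary}

\section{A Characterization of $\Sigma$-OWA Assignments}

We now show that scale invariance forces a substitutes score to be an OWA, up to a power. For real weights $\owa$, put $H(j)=\alpha_1+\dots+\alpha_j$ and $H(0)=0$. Then, for $x\in[0,\infty)^k$,
\begin{equation}\label{eq:layer}
\OWA_{\owa}(x)=\int_0^\infty H\bigl(|\{j:x_j>s\}|\bigr)\,ds.
\end{equation}
Suppose that $\owa$ is non-increasing, and write $w=\OWA_{\owa}$. For $a\ge b\ge c\ge d\ge0$ we have
\begin{equation}\label{eq:owa}
\begin{split}
w(R,a,c)+w(R,b,d)&=w(R,a,d)+w(R,b,c)\\
&\ge w(R,a,b)+w(R,c,d).
\end{split}
\end{equation}
Indeed, the three integrands agree unless $c\le s<b$. In that range, if $n$ entries of $R$ exceed $s$, the first two equal $2H(n+1)$ and the third equals $H(n+2)+H(n)$, which is no larger. By \eqref{eq:owa}, the largest of the three sums is attained twice, so $w$ satisfies \eqref{eq:gs}. The next lemma is a converse.

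\begin{lemma}\label{lem:rigid}
Let $\phi:[0,\infty)^k\to\reals$ be symmetric and continuous. Suppose that it satisfies \eqref{eq:gs} and that $\phi(\lambda x)=\lambda\phi(x)$ for all $\lambda>0$. Then $\phi=\OWA_{\owa}$ for a non-increasing $\owa\in\reals^k$.
\end{lemma}

\begin{proof}
Let $H(j)$ be the value of $\phi$ at a vector of $j$ ones and $k-j$ zeros, and put $\alpha_j=H(j)-H(j-1)$. By \eqref{eq:gs}, $\phi(R,1,1)+\phi(R,0,0)\le2\phi(R,1,0)$, so $\owa$ is non-increasing. Let $w=\OWA_{\owa}$ and $g=\phi-w$. By homogeneity, $g$ vanishes on every vector whose non-zero entries are all equal.

We show by induction on $j$ that $g$ vanishes on vectors with at most $j$ non-zero entries. The case $j=1$ has just been covered. Let $j\ge2$, and regard $g$, $\phi$ and $w$ as functions of $j$ arguments by fixing the others at zero. By induction, $g$ vanishes whenever one of these $j$ arguments is zero.

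Let $R$ have $j-2$ entries and let $a\ge s\ge b\ge0$. By \eqref{eq:owa},
\begin{equation}\label{eq:w}
\begin{split}
w(R,a,b)+w(R,s,0)&=w(R,a,0)+w(R,s,b)\\
&\ge w(R,a,s)+w(R,b,0).
\end{split}
\end{equation}
Two instances of \eqref{eq:gs} are
\begin{align*}
\phi(R,b,b)+\phi(R,a,0)&\le\phi(R,a,b)+\phi(R,b,0),\\
\phi(R,a,b)+\phi(R,s,0)&\le\max\{\phi(R,a,s)+\phi(R,b,0),\ \phi(R,a,0)+\phi(R,s,b)\}.
\end{align*}
Substitute $\phi=w+g$. Use the equality in \eqref{eq:w} with $s=b$ for the first line, and all of \eqref{eq:w} for the second. We obtain
\begin{equation}\label{eq:squeeze}
g(R,b,b)\ \le\ g(R,a,b)\ \le\ \max\{g(R,a,s),\,g(R,s,b)\}.
\end{equation}

By the left inequality, lowering an entry to the smallest of the $j$ entries does not increase $g$. Repeating this leads to a constant vector, where $g$ is zero. So $g\ge0$.

For the other direction, consider the compact set of maximizers of $g$ on $[0,1]^j$. Choose one that minimizes the difference between its largest entry $a$ and its smallest entry $b$. Subject to that, minimize the number of entries equal to the largest or the smallest. Suppose that $a>b$, and let $s=(a+b)/2$. By the right inequality in \eqref{eq:squeeze}, we get another maximizer by replacing either one entry $a$ or one entry $b$ by $s$. It has a smaller difference, or the same difference and fewer extreme entries. This is a contradiction. So the maximum is attained at a constant vector and equals zero. By homogeneity, $g\le0$ everywhere. \qed
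\end{proof}

Below, powers of vectors are taken entrywise.

\begin{theorem}\label{thm:scale}
For goods and for chores, a rule on tight instances satisfies the basic axioms and scale invariance if and only if it has the following form for some $q>0$.
\begin{enumerate}
\item[(a)] For goods, it maximizes $\sum_i\owa^{(k_i)}\cdot\wrs_i(A)^q$, where each $\owa^{(k)}\in\reals^k$ is positive and non-increasing.
\item[(b)] For chores, it minimizes $\sum_i\owb^{(k_i)}\cdot\costs_i(A)^q$, where each $\owb^{(k)}\in\reals^k$ is positive and non-decreasing.
\end{enumerate}
Such a rule is shift invariant if and only if $q=1$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:gs} is preserved when the same change of variable is applied to every argument. So by \eqref{eq:owa}, used with the weights $\owa^{(k)}$ or $-\owb^{(k)}$, the rules in (a) and (b) come from substitutes scores. They satisfy the basic axioms by Theorem~\ref{thm:main}, and they are scale invariant.

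Conversely, let the rule satisfy the axioms. Let $f$ be its score, normalized so that $f_k(0,\ldots,0)=0$ for all $k$. Put $\varepsilon=1$ for goods and $\varepsilon=-1$ for chores. For $\lambda>0$, the score $x\mapsto f(\lambda x)$ defines the same rule. By Theorem~\ref{thm:main}, $f_k(\lambda x)=\mu(\lambda)f_k(x)$, with the same $\mu(\lambda)$ for all $k$. The function $\mu(\lambda)=f_1(\varepsilon\lambda)/f_1(\varepsilon)$ is multiplicative and strictly increasing. Hence $\mu(\lambda)=\lambda^q$ for some $q>0$.

Now Lemma~\ref{lem:rigid} applies to
\[
\phi_k(x)=f_k\bigl(\varepsilon x_1^{1/q},\ldots,\varepsilon x_k^{1/q}\bigr).
\]
So $\phi_k$ is an OWA with non-increasing weights. Since $f$ is strictly increasing, these weights are positive for goods and negative for chores. This gives (a) and (b).

If $q=1$, a shift changes the objective by a constant. Conversely, if the rule is shift invariant, then adding $\varepsilon$ to all arguments of $f$ gives a score for the same rule. For $k=1$, Theorem~\ref{thm:main} then gives $(x+1)^q=\mu x^q+1$ for all $x\ge0$ and some constant $\mu$. Letting $x\to\infty$ shows that $\mu=1$, and $x=1$ shows that $q=1$. \qed
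\end{proof}

\subsection{General Capacities}

Null invariance ties together the weights for different loads. It also determines the rule on instances that are not tight.

\begin{theorem}\label{thm:full}
Consider rules defined on all instances.
\begin{enumerate}
\item[(a)] For goods, a rule satisfies the basic axioms, scale invariance and null invariance if and only if it maximizes $\sum_i\OWA_{\owa}(\wrs_i(A)^q)$ for some $q>0$ and some positive non-increasing sequence $\owa$.
\item[(b)] For chores, a rule satisfies these seven axioms if and only if it minimizes $\sum_i\OWA_{\owb}(\costs_i(A)^q)$ for some $q>0$ and some positive non-decreasing sequence $\owb$.
\item[(c)] For $U=\reals$, a rule satisfies these seven axioms and shift invariance if and only if it is the utilitarian rule.
\end{enumerate}
In (a) and (b), shift invariance is equivalent to $q=1$. In particular, for goods the eight axioms characterize the $\Sigma$-OWA rules with positive non-increasing weights.
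\end{theorem}

\begin{proof}
In each of the three objectives, adding pairs of utility zero leaves the value unchanged. So the listed rules are null invariant. They satisfy the other axioms by Theorems~\ref{thm:main} and~\ref{thm:scale}; the utilitarian rule is plainly scale and shift invariant.

We next show that a null invariant rule is determined by its choices on tight instances. Given $I$, construct $I'$ as follows.
\begin{itemize}
\item Each $i\in N$ gets load exactly $h_i$, and accepts $h_i-l_i$ new objects created for her.
\item Each $o\in O$ gets capacity exactly $h_o$, and is accepted by $h_o-l_o$ new agents created for it.
\item There are $\sum_{i\in N}l_i$ further new objects and $\sum_{o\in O}l_o$ further new agents.
\item Every new agent and new object has capacity exactly one. Every new agent accepts every new object. All new utilities are zero.
\end{itemize}
A feasible assignment of $I'$ restricts to a feasible assignment of $I$. Conversely, let $A$ be feasible in $I$. Fill the remaining capacity of each original agent and object with the placeholders created for it. This leaves exactly $|A|$ new objects and $|A|$ new agents, and we match them to each other. So null invariance applies, and $F(I)$ is determined by the choices in the tight instance $I'$.

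It remains to show that a rule satisfying the axioms has the stated form on tight instances. For (a) and (b), use the notation from the proof of Theorem~\ref{thm:scale}. In the test $K(R;a,b;t)$, let the agent also hold a new object of utility zero. By null invariance, stability is unchanged. By Lemma~\ref{lem:score}, $f_{k+1}(x,0)-f_k(x)$ is therefore constant, and it is zero by our normalization. Thus $\phi_{k+1}(x,0)=\phi_k(x)$. So the weight vector for load $k$ is a prefix of the weight vector for load $k+1$, as required.

For (c), restrict the rule to non-negative utilities and to non-positive utilities. By (a) and (b) we obtain sequences $\owa$ and $\owb$, both with $q=1$. On non-positive utilities, the score for load $k$ is the OWA with weights $(\beta_k,\ldots,\beta_1)$. By shift invariance, each of the two families of OWAs defines the rule on all tight instances. By Theorem~\ref{thm:main}, there is $\mu>0$ with $(\beta_k,\ldots,\beta_1)=\mu(\alpha_1,\ldots,\alpha_k)$ for all $k$. Hence $\alpha_k=\beta_1/\mu$ for all $k$, and the rule is utilitarian. \qed
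\end{proof}

Part (b) says how $\Sigma$-OWA rules must be adapted to chores if the axioms are to be kept. The costliest chore gets the smallest weight, and each further chore counts at least as heavily per unit of cost. For $\beta_j=j$ and $q=1$, read the costs as reviewing times. The objective is then the total completion time of all reviews, a classical scheduling objective \cite{Horn,BCS}.

Each of the six axioms in (a) other than symmetry is needed. Every rule below satisfies all axioms in (a) except the one shown.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Axiom dropped & Rule\\ \hline
Consistency & union of the utilitarian and harmonic $\Sigma$-OWA choices\\
Replication invariance & $\Sigma$-OWA with $\alpha_j=j$ (see Example~\ref{ex:rep})\\
Continuity & utilitarian, with ties broken by harmonic $\Sigma$-OWA\\
Pareto optimality & all feasible assignments\\
Scale invariance & maximize $\sum_{(i,o)\in A}\log(1+u_{io})$\\
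Null invariance & utilitarian if tight, otherwise all feasible assignments\\ \hline
\end{tabular}
\end{center}

\subsection{Choosing the OWA Vector}

We return to goods. Call an instance \emph{unconstrained} if it has no conflicts, each of its $m$ objects has capacity exactly one, and each agent may receive any number of objects. We assume that each agent's top bid $b_i=\max_ou_{io}$ is positive, and put $B=\sum_ib_i$.

\textbf{Lower Quota:} Suppose that, in an unconstrained instance, each agent $i$ bids $b_i$ on every object. Then every chosen assignment gives $i$ at least $\lfloor mb_i/B\rfloor$ objects.

\begin{theorem}\label{thm:harmonic}
For goods, exactly one rule satisfies the basic axioms, scale, shift and null invariance, and lower quota. It is the $\Sigma$-OWA rule with $\owa=(1,\frac12,\frac13,\ldots)$. In every unconstrained instance, each assignment $A$ chosen by this rule satisfies, for every agent $i$,
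\begin{equation}\label{eq:share}
\sum_{o\in A(i)}u_{io}\ >\ \sum_{o\in O}\frac{u_{io}}{B}\,u_{io}\ -\ b_i.
\end{equation}
\end{theorem}

In words, up to one object, agent $i$ does as well as if she won each object $o$ with probability $u_{io}/B$.

\begin{proof}
We first prove \eqref{eq:share}. Let $n_j(s)$ be the number of objects $o\in A(j)$ with $u_{jo}>s$. By \eqref{eq:layer}, taking $o$ away from its holder $j$ lowers the objective by
\[
L_o=\int_0^{u_{jo}}\frac{ds}{n_j(s)}.
\]
When we sum over $o\in A(j)$, the integrands add up to $1$ wherever $n_j(s)>0$. So $\sum_{o\in A(j)}L_o\le b_j$.

Let $v$ be the left side of \eqref{eq:share}. For $o\notin A(i)$, moving $o$ to $i$ is feasible and cannot raise the objective. Together with the Cauchy--Schwarz inequality, this gives
\[
L_o\ \ge\ \int_0^{u_{io}}\frac{ds}{n_i(s)+1}\ \ge\ \frac{u_{io}^2}{v+b_i},
\]
because $\int_0^{u_{io}}(n_i(s)+1)\,ds\le v+b_i$. Summing yields $\sum_{o\notin A(i)}u_{io}^2\le(B-b_i)(v+b_i)$. Also $\sum_{o\in A(i)}u_{io}^2\le b_iv<b_i(v+b_i)$. Adding these two inequalities proves \eqref{eq:share}. For constant bids it reads $|A(i)|>mb_i/B-1$, which is lower quota.

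For uniqueness we follow Balinski and Young \cite{BY}. By Theorem~\ref{thm:full}, the rule is a $\Sigma$-OWA rule with positive non-increasing weights, and we may assume that $\alpha_1=1$. All bids below are constant across objects.

Suppose that $\alpha_k<1/k$, and choose $x$ with $k<x<1/\alpha_k$. Let one agent bid $x$ and $n$ agents bid $1$, with $m=n+k-1$. If the first agent had $k$ or more objects, some other agent would have none. A transfer to that agent would gain $1$ and lose at most $x\alpha_k<1$. So the first agent gets at most $k-1$ objects. But her quota $mx/(n+x)$ tends to $x>k$ as $n$ grows.

Suppose that $\alpha_k>1/k$, and choose $x$ with $1/\alpha_k<x<k$. Let one agent bid $1$ and $n$ agents bid $x$, with $m=nk$. If the first agent had an object, some other agent would have at most $k-1$. A transfer to that agent would gain at least $x\alpha_k>1$ and lose at most $1$. So the first agent gets nothing. But her quota $nk/(nx+1)$ tends to $k/x>1$.

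Both cases contradict lower quota, so $\alpha_k=1/k$ for all $k$. \qed
\end{proof}

\section{Conclusions}

On a domain with conflicts of interest and real utilities, we have derived $\Sigma$-OWA assignments from axioms on a rule's choices. For exact capacities, the five basic axioms force an additive objective with gross substitutes scores. For goods, the three invariance axioms reduce this to the family of Lian et al.\ with a common positive weight vector, and lower quota selects the vector used in their experiments. The same eight axioms determine the counterpart for chores.

Our proof uses the richness of the domain in two ways. The chain gadgets need conflicts of interest, and the Archimedean property needs an interval of utilities. We do not know which further rules appear if every pair must be acceptable. It would also be interesting to treat a fixed finite bidding scale, where continuity is vacuous and some other axiom must take its place.

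\begin{thebibliography}{99}

\bibitem{BD} Balinski, M.L., Demange, G.: An axiomatic approach to proportionality between matrices. Mathematics of Operations Research 14 (1989)

\bibitem{BY} Balinski, M.L., Young, H.P.: Fair Representation: Meeting the Ideal of One Man, One Vote. Yale University Press (1982)

\bibitem{BM} Bikhchandani, S., Mamer, J.W.: Competitive equilibrium in an exchange economy with indivisibilities. Journal of Economic Theory 74 (1997)

\bibitem{BLS} Brill, M., Laslier, J.-F., Skowron, P.: Multiwinner approval rules as apportionment methods. Journal of Theoretical Politics 30 (2018)

\bibitem{BCS} Bruno, J., Coffman, E.G., Sethi, R.: Scheduling independent tasks to reduce mean finishing time. Communications of the ACM 17 (1974)

\bibitem{CST} Celine, K.F., Suksompong, W., Teh, N.: Characterizing maximum Nash welfare: Envy-freeness and proportionality. arXiv:2610.36712 (2026)

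\bibitem{DS} Debreu, G., Scarf, H.: A limit theorem on the core of an economy. International Economic Review 4 (1963)

\bibitem{Dickson} Dickson, L.E.: Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. American Journal of Mathematics 35 (1913)

\bibitem{DW} Dress, A.W.M., Wenzel, W.: Valuated matroids. Advances in Mathematics 93 (1992)

\bibitem{EK} Ehlers, L., Klaus, B.: Consistent house allocation. Economic Theory 30 (2007)

\bibitem{Ergin} Ergin, H.: Consistency in house allocation problems. Journal of Mathematical Economics 34 (2000)

\bibitem{Fuchs} Fuchs, L.: Partially Ordered Algebraic Systems. Pergamon Press (1963)

\bibitem{FY} Fujishige, S., Yang, Z.: A note on Kelso and Crawford's gross substitutes condition. Mathematics of Operations Research 28 (2003)

\bibitem{Garg} Garg, N., Kavitha, T., Kumar, A., Mehlhorn, K., Mestre, J.: Assigning papers to referees. Algorithmica 58 (2010)

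\bibitem{GS} Gul, F., Stacchetti, E.: Walrasian equilibrium with gross substitutes. Journal of Economic Theory 87 (1999)

\bibitem{Horn} Horn, W.A.: Minimizing average flow time with parallel machines. Operations Research 21 (1973)

\bibitem{KC} Kelso, A.S., Crawford, V.P.: Job matching, coalition formation, and gross substitutes. Econometrica 50 (1982)

\bibitem{KLST} Krantz, D.H., Luce, R.D., Suppes, P., Tversky, A.: Foundations of Measurement, Vol.~I. Academic Press (1971)

\bibitem{LS} Lackner, M., Skowron, P.: Consistent approval-based multi-winner rules. Journal of Economic Theory 192 (2021)

\bibitem{Lensberg} Lensberg, T.: Stability and collective rationality. Econometrica 55 (1987)

\bibitem{LMNW} Lian, J.W., Mattei, N., Noble, R., Walsh, T.: The conference paper assignment problem: Using order weighted averages to assign indivisible goods. arXiv:1705.06840 (2017); also in Proc.\ AAAI (2018)

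\bibitem{Murota96} Murota, K.: Valuated matroid intersection I: Optimality criteria, and II: Algorithms. SIAM Journal on Discrete Mathematics 9 (1996)

\bibitem{Murota} Murota, K.: Discrete Convex Analysis. SIAM (2003)

\bibitem{PZ} Payan, J., Zick, Y.: I will have order! Optimizing orders for fair reviewer assignment. arXiv:2108.02126 (2021)

\bibitem{Pivato} Pivato, M.: Variable-population voting rules. Journal of Mathematical Economics 49 (2013)

\bibitem{Sasaki} Sasaki, H.: Consistency and monotonicity in assignment problems. International Journal of Game Theory 24 (1995)

\bibitem{SFS} Skowron, P., Faliszewski, P., Slinko, A.: Axiomatic characterization of committee scoring rules. Journal of Economic Theory 180 (2019)

\bibitem{SSS} Stelmakh, I., Shah, N.B., Singh, A.: PeerReview4All: Fair and accurate reviewer assignment in peer review. arXiv:1806.06237 (2018)

\bibitem{Suk} Suksompong, W.: A characterization of maximum Nash welfare for indivisible goods. Economics Letters 222 (2023)

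\bibitem{Thomson} Thomson, W.: A study of choice correspondences in economies with a variable number of agents. Journal of Economic Theory 46 (1988)

\bibitem{Weymark} Weymark, J.A.: Generalized Gini inequality indices. Mathematical Social Sciences 1 (1981)

\bibitem{Yager} Yager, R.R.: On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man, and Cybernetics 18 (1988)

\bibitem{Young75} Young, H.P.: Social choice scoring functions. SIAM Journal on Applied Mathematics 28 (1975)

\end{thebibliography}

\end{document}
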